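# Log-Concave Exponential Families with 1-Bit Measurements: The Price of No Feedback Is Finite but Can Be Superpolynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantizer that keeps the most Fisher information about a parameter depends on that parameter. This paper asks how much is lost without feedback, when one random quantizer must serve the whole parameter space. The loss is measured by the *price*, the worst-case ratio of the uncensored to the censored Fisher information matrix. For exponential families whose sufficient statistic has a log-concave density on $\mathbb R^d$, the price of one bit with feedback is of order $d$. We prove that without feedback it is at most $e^{O(d)}$, with no bound on the parameter, and uniformly over all generalized linear models built on the family. We then prove that it can be superpolynomial even for Gaussian data. Suppose that each sensor sends $b$ bits about $N\ge 2p+4$ samples of a $p$-variate Gaussian with unrestricted unknown mean and covariance. Then, up to a factor polynomial in $N$, the price without feedback is $\exp\big(\Theta(\min\{p/\sqrt N,\ p^2/(Nb)\})\big)$. In particular, there are log-concave families in which one round of feedback is worth a factor $\exp(\Omega(d^{1/4}))$.

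**Keywords:** 1-bit measurements, exponential family, generalized linear model, Fisher information, feedback, log-concavity, Wishart distribution.

## 1. Introduction

Sensor networks, low-resolution receivers and current-status studies all reduce each observation to one or a few bits before any estimation takes place. The value of those bits depends on the question that they answer. A threshold near the mean of a Gaussian observation keeps most of the information about that mean, whereas a distant threshold keeps almost none.

Shah, Cardone, Rush and Dytso [1] studied such measurements for generalized linear models (GLMs) built on an exponential family. They derived the Fisher information matrix (FIM) of the censored data and compared it with the uncensored one. Their main example was the Gaussian with unknown mean and variance. They also pointed out that the best thresholds depend on the parameters being estimated.

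Feedback removes this circularity, since a pilot estimate can be sent back to the sensors. Without feedback, the quantizers must be fixed in advance, and two questions arise. Can a fixed quantizer keep a positive fraction of the FIM over an unbounded multiparameter space? If so, is that fraction within a polynomial factor of what feedback achieves?

For log-concave families, we show that the answers are yes and no, respectively. The negative answer already holds for the multivariate Gaussian, even when each sensor has enough samples to learn the covariance up to constant factors. The difficulty there is one of agreement. A useful question must be adapted to the covariance, and it must stay the same when the sensor's own covariance estimate fluctuates. The conflict between these requirements compounds from one coordinate to the next.

### 1.1. Relevant literature

For a class of symmetric log-concave location models, Kipnis and Duchi [2] showed that one round of feedback attains the efficiency of the sample median. They also showed that fixed quantizers made of boundedly many intervals cannot do so at every parameter. Kumar and Vatedka [3] proved constant-factor gaps for certain location-scale families. Cai and Wei [4] showed that an unknown variance makes feedback valuable for a scalar Gaussian mean. Under a known moment bound, feedback is not needed for order-optimal scalar mean estimation [5, 6].

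In higher dimensions, Barnes, Han and Özgür [7] bounded the trace of the quantized FIM. Their bounds hold with or without feedback. Acharya et al. [8] proved a polynomial gap for sparse mean estimation. Exponential gaps are known in learning theory, for masked parities and for distribution-free linear classification [9, 10, 11]. Those results concern the sample size needed for a fixed accuracy on specially constructed distributions. We know of no earlier superpolynomial gap in the asymptotic covariance for a log-concave exponential family, and of no earlier upper bound covering all such families.

Several of our tools are borrowed. The proof of Theorem 1 uses a functional form of Macbeath regions [12] and the covering argument for slowly varying metrics [13]. The Gaussian scheme combines the Poisson sampling of Li and El Gamal [14] with dithered periodic quantization [15]. The Gaussian lower bound averages over large subsets of a triangular group, as in the Hunt–Stein method [16]. Its main new ingredient is the derivative estimate in Lemma 2.

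### 1.2. Contributions and Paper Outline

1. Section 2 defines the price of quantization with and without feedback.
2. Section 3 states the results. Proposition 1 gives the benchmark with feedback. Theorem 1 bounds the price without feedback for every log-concave family. Theorem 2 determines it for the Gaussian model with $N\ge 2p+4$, up to constants in the exponent and factors polynomial in $N$.
3. Section 4 applies these results to Gaussian and lifetime data. The main proofs are in the appendices.

**Notation.** We write $[1:k]=\{1,\dots,k\}$, and logarithms are natural. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the Lebesgue measure of a set. The Frobenius norm is $\|\cdot\|_F$, the identity matrix is $\mathrm{Id}$, and $\succeq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. Problem Formulation

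Each sensor makes an observation whose sufficient statistic $T\in\mathbb R^d$ has the Lebesgue density

$$f_\eta(t)=h(t)\exp\big(\langle\eta,t\rangle-\phi(\eta)\big).\tag{1}$$

We call the family *log-concave* if $h$ is log-concave. The parameter $\eta$ ranges over the entire set $\mathcal H$ on which (1) can be normalized. This set is open, because log-concave densities have exponential tails. Let $m(\eta)=\mathbb E_\eta[T]$. The uncensored FIM is $\mathbf I(\eta)=\mathsf{Cov}_\eta(T)$.

A *$b$-bit quantizer* is any measurable, possibly randomized, map from the observation to a symbol $B\in[1:2^b]$. By sufficiency, it may be taken to act on $T$. A *design* is a random quantizer, indexed by a seed that is independent of the data and known to the estimator. Since the score is $T-m(\eta)$, the FIM of a design is

$$\mathbf J(\eta)=\mathbb E_{\rm seed}\big[\mathsf{Cov}_\eta\big(\mathbb E_\eta[T\mid B]\big)\big]\preceq\mathbf I(\eta).\tag{2}$$

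For a single threshold, this is the formula of [1, Proposition 1].

The *price without feedback* and the *oracle price* differ in the order of two quantifiers:

$$\rho_b=\inf\{\rho:\ \text{some design satisfies }\rho\,\mathbf J(\eta)\succeq\mathbf I(\eta)\text{ for all }\eta\in\mathcal H\},$$

$$\rho_b^\circ=\inf\{\rho:\ \text{for each }\eta\in\mathcal H,\text{ some design satisfies }\rho\,\mathbf J(\eta)\succeq\mathbf I(\eta)\}.$$

In a GLM, sensor $i$ has natural parameter $\mathbf V_i\theta\in\mathcal H$, where $\mathbf V_i$ is a known $d\times k$ matrix. With independent observations, the censored and uncensored FIMs for $\theta$ are

$$\mathbf J_n=\sum_{i=1}^n\mathbf V_i^T\mathbf J(\mathbf V_i\theta)\mathbf V_i,\qquad \mathbf I_n=\sum_{i=1}^n\mathbf V_i^T\mathbf I(\mathbf V_i\theta)\mathbf V_i.\tag{3}$$

A bound on $\rho_b$ therefore applies to every GLM built on the family.

## 3. Main Results

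### 3.1. Fisher Information with Feedback

The following benchmark uses only standard arguments.

**Proposition 1.** *Every log-concave family on $\mathbb R^d$ satisfies $d\le\rho_1^\circ\le Cd$. Moreover, for $n$ i.i.d. observations, there is a 1-bit scheme with one round of feedback such that, for every $\eta\in\mathcal H$, the error $\sqrt n(\hat\eta_n-\eta)$ converges in distribution to a centered Gaussian with covariance at most $Cd\,\mathbf I(\eta)^{-1}$.*

*Proof.* See Appendix A. ∎

### 3.2. The Price without Feedback Is Finite

**Theorem 1.** *Every log-concave family on $\mathbb R^d$ has a 1-bit design, depending only on $h$, such that*

$$\mathbf J(\eta)\succeq e^{-Cd}\,\mathbf I(\eta)\qquad\text{for all }\eta\in\mathcal H.$$

*Hence $\rho_1\le e^{Cd}$, and $\mathbf J_n\succeq e^{-Cd}\mathbf I_n$ in (3) for all $n$, $k$, $\mathbf V_i$ and $\theta$.*

*Proof.* See Appendix B. ∎

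The design divides $\mathbb R^d$ into cells shaped by the second differences of $\log h$, and gives each cell an independent random sign. Exponential tilting does not change second differences, so one partition serves every $\eta$.

**Remark 1.** Such a bound is attained by an estimator, up to a factor of two. Suppose that $\rho\mathbf J\succeq\mathbf I$ on $\mathcal H$ and that the observations are i.i.d. Mix the design equally with a fixed threshold design from Appendix A, which supplies a $\sqrt n$-consistent estimate. The resulting likelihood is smooth. Its FIM is nonsingular, and it is continuous by dominated convergence. Le Cam's one-step version of the maximum likelihood estimator [17, Sections 2.1 and 2.5] is therefore asymptotically normal, with covariance at most $2\rho\,\mathbf I(\eta)^{-1}$.

### 3.3. The Price without Feedback Can Be Superpolynomial

Let each sensor observe $N$ independent samples $x_1,\dots,x_N$ from $\mathcal N(\mu,\Sigma)$, where $\mu\in\mathbb R^p$ and $\Sigma\succ0$ are unknown and unrestricted. The sufficient statistic $(s,W)=(\sum_l x_l,\sum_l x_lx_l^T)$ has dimension $d=p(p+3)/2$. Its base density is

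$$h(s,W)\propto\det\begin{bmatrix}N&s^T\\ s&W\end{bmatrix}^{(N-p-2)/2}$$

on the set where this matrix is positive definite. The family is thus log-concave whenever $N\ge p+2$.

**Theorem 2.** *In this Gaussian model, let $p\ge2$, $N\ge2p+4$ and $b\ge1$, and set*

$$\Psi=\min\Big\{\frac p{\sqrt N},\ \frac{p^2}{Nb}\Big\}.$$

*Then the following hold.*

1. *The price without feedback satisfies*
$$c\,N^{-2}e^{c\Psi}\le\rho_b\le C\,N^7e^{C\Psi}.$$

2. *Let $n$ sensors use $b$-bit quantizers chosen independently of the data. The quantizers may differ, share randomness and depend on $n$. Then every estimator of the mean satisfies*
$$\liminf_{n\to\infty}\ \sup_{\mu,\Sigma}\ nN\,\mathbb E\big[(\hat\mu_n-\mu)^T\Sigma^{-1}(\hat\mu_n-\mu)\big]\ge c\,N^{-2}e^{c\Psi}.$$
*This remains true if $\Sigma$ is revealed to the estimator, but not to the sensors.*

*Proof.* The lower bounds are proved in Appendix C, and the upper bound in Appendix D. ∎

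For uncensored data, the normalized risk in part 2 equals $p$. With one bit and one round of feedback, Proposition 1 gives a normalized loss whose limit law has mean $O(p^3)$.

**Corollary.** *For all sufficiently large $d$, the supremum of $\rho_1$ over log-concave families on $\mathbb R^d$ lies between $\exp(cd^{1/4})$ and $\exp(Cd)$.*

*Proof.* The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with the largest $p$ such that $p(p+3)/2\le d$, and with $N=2p+4$. Fill the remaining dimensions with independent unit-variance Gaussians of unknown means. When those means are held fixed, the added coordinates only randomize the quantizer. ∎

**Remark 2.** The hard covariance matrices are necessarily ill-conditioned. If it is known that $\mathrm{Id}\preceq\Sigma\preceq\kappa\,\mathrm{Id}$, one can replace $\pi_S$ in Appendix D by the fixed law $\mathcal N(0,\mathrm{Id}/(p\kappa))$. The same proof then gives the price $O(Np^2\kappa^2)$ on this set. Theorem 2 identifies the cost of a guarantee that is free of the condition number.

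## 4. Examples

### 4.1. Example 1: Gaussian Distribution

• *Case 1: Scalar data.* Consider the model $\mathcal N(w_i\alpha,\sigma^2)$ of [1], with $\alpha$ and $\sigma$ unknown, and give each sensor $N\ge3$ samples. This is a GLM on a log-concave family with $d=2$. By Theorem 1, one fixed 1-bit design keeps an absolute constant fraction of the FIM, for all $\alpha$, $\sigma$ and $w_i$. The theorem does not cover $N=1$, since $(x,x^2)$ has no density on $\mathbb R^2$.

• *Case 2: Vector data, few samples.* Let $N=2p+4$. With feedback, the price of one bit is $\Theta(p^2)$. Without feedback, it is $\exp(\Theta(\sqrt p))$, and the order of the exponent is the same for every $b\le\sqrt p$. The price becomes polynomial only when $b=\Omega(p/\log p)$.

• *Case 3: Vector data, many samples.* Let $2p+4\le N\le p^{O(1)}$. The price without feedback is polynomial in $p$ if and only if

$$p^2=O\big(N(b+\log p)\log p\big).$$

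A 1-bit sensor therefore needs order $p^2/\log^2p$ samples for a polynomial price, although order $p$ samples already determine $\Sigma$ up to constant factors.

### 4.2. Example 2: Lifetime Distributions

Exponential lifetimes, and gamma lifetimes with known shape at least one, form log-concave families with $d=1$. Theorem 1 gives an absolute constant price for every GLM built on them. Threshold designs cannot achieve this. For an exponential lifetime with rate $r$, a threshold $\tau>0$ keeps the fraction $(r\tau)^2/(e^{r\tau}-1)$ of the information. Under any fixed distribution of $\tau$, the average of this fraction tends to zero as $r\to0$.

## 5. Conclusion

For every log-concave exponential family, a 1-bit design fixed in advance keeps a fraction of the FIM that depends only on the dimension. That fraction can be superpolynomially smaller than the one available with feedback. For the Gaussian model with $N\ge2p+4$, we found how its exponent depends on the dimension, the local sample size and the number of bits.

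We have not closed the gap between $\exp(cd^{1/4})$ and $\exp(Cd)$ for the worst family, and the constants in the exponents of Theorem 2 do not match. Discrete families are not covered, and we make no claim about the computational cost of the designs.

## Appendix A. Proof of Proposition 1

The FIM of a single 1-bit quantizer has rank at most one and is bounded by $\mathbf I$. Hence $\operatorname{tr}(\mathbf I^{-1}\mathbf J)\le1$ for every design, and $\rho_1^\circ\ge d$.

For the upper bound, fix $\tilde\eta\in\mathcal H$ and put $Y=\mathbf I(\tilde\eta)^{-1/2}(T-m(\tilde\eta))$. The seed consists of a uniform index $j\in[1:d]$ and a standard Cauchy threshold $\tau$. The sensor sends $\mathbf 1\{Y_j\le\tau\}$, and the estimator forms

$$Z=d\pi(1+\tau^2)\big(\mathbf 1\{0\le\tau\}-\mathbf 1\{Y_j\le\tau\}\big)e_j.$$

Integrating over the seed gives

$$\mathbb E[Z\mid Y]=Y,\qquad\mathbb E[ZZ^T\mid Y]=d\pi\operatorname{diag}\big(|Y_j|+|Y_j|^3/3\big).$$

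At $\eta=\tilde\eta$, each $Y_j$ is a standardized log-concave variable, so $\mathbb E|Y_j|^3\le C$ [18]. Thus $\mathbb E[ZZ^T]\preceq Cd\,\mathrm{Id}$. For a unit vector $v$, the Cauchy–Schwarz inequality gives

$$1=\big(\mathbb E[\langle v,Z\rangle\langle v,Y\rangle]\big)^2\le Cd\ \mathbb E\Big[\big(\mathbb E[\langle v,Y\rangle\mid B,\text{seed}]\big)^2\Big].$$

This proves $\rho_1^\circ\le Cd$.

For any $\tilde\eta$, the vector $m(\tilde\eta)+\mathbf I(\tilde\eta)^{1/2}Z$ is unbiased for $m(\eta)$. Its moments are finite and continuous in $(\eta,\tilde\eta)$. Also, $m=\nabla\phi$ is a diffeomorphism of $\mathcal H$ onto an open set, with derivative $\mathbf I$. Averaging over sensors and applying $m^{-1}$ therefore gives a $\sqrt n$-consistent estimator, which we define arbitrarily when the average is outside $m(\mathcal H)$.

Apply this estimator to the first $\lceil\sqrt n\rceil$ sensors with an arbitrary $\tilde\eta$. Feed the result back as the new $\tilde\eta$, and apply the estimator to the remaining sensors. Lyapunov's central limit theorem, conditionally on the first stage, and the delta method give the stated limit. ∎

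## Appendix B. Proof of Theorem 1

Let $\Omega$ be the interior of $\{h>0\}$. After changing $h$ on a null set, the convex function $V=-\log h$ is finite exactly on $\Omega$.

**Step 1: Local norms.** For $x\in\Omega$, define

$$\mathcal M(x)=\{u:\ V(x+u)+V(x-u)-2V(x)\le d\}.$$

For every $\eta$, this is also the set of $u$ such that $f_\eta(x+u)f_\eta(x-u)\ge e^{-d}f_\eta(x)^2$. It is a symmetric convex neighborhood of the origin. It is bounded because $f_\eta$ vanishes at infinity. Let $\|\cdot\|_x$ be the norm whose unit ball is its closure. We claim that

$$\|y-x\|_x<\tfrac18\quad\Longrightarrow\quad\tfrac14\|\cdot\|_x\le\|\cdot\|_y\le4\|\cdot\|_x.\tag{4}$$

Subtract a supporting affine function so that $V\ge0=V(x)$. Then $V\le d$ on $x+\mathcal M(x)$. If $\|y-x\|_x<1/2$ and $\|u\|_x<1/2$, then $y\in\Omega$ and

$$V(y+u)+V(y-u)-2V(y)\le2d.$$

The left side is convex in $u$ and vanishes at $u=0$, so $u/2\in\mathcal M(y)$. This proves $\|\cdot\|_y\le4\|\cdot\|_x$. If $\|y-x\|_x<1/8$, then $\|x-y\|_y<1/2$, and we may exchange $x$ and $y$. This proves (4).

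**Step 2: The design.** Let $\mathcal B(x,r)=\{y:\|y-x\|_x<r\}$ and fix $r=2^{-15}$. Choose a maximal family of disjoint balls $\mathcal B(x_j,r)$. This family is countable.

For each $y\in\Omega$, the ball $\mathcal B(y,r)$ meets some $\mathcal B(x_j,r)$. Applying (4) twice shows that $\|y-x_j\|_{x_j}<17r$. Hence $\Omega$ has a Borel partition into cells $\mathcal C_j$ with

$$\mathcal B(x_j,r)\subseteq\mathcal C_j\subseteq\mathcal B(x_j,17r).$$

The seed is a sequence of independent uniform signs $\varepsilon_j$. The sensor sends $B=\varepsilon_j$ when $T\in\mathcal C_j$.

Fix $\eta$ and $v\ne0$. For a fixed seed, $\mathsf{Var}(\mathbb E[\langle v,T\rangle\mid B])\ge\mathsf{Cov}(\langle v,T\rangle,B)^2$, because $\mathsf{Var}(B)\le1$. Averaging over the signs gives

$$v^T\mathbf J(\eta)v\ge\sum_j\Big(\int_{\mathcal C_j}\langle v,t-m(\eta)\rangle f_\eta(t)\,dt\Big)^2.\tag{5}$$

It remains to find one large term in this sum.

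**Step 3: A region of large mass.** Write $f=f_\eta$ and $M=\sup f$. Let $\mathcal D$ be the convex set $\{f\ge e^{-d/2}M\}$, and choose a point at which $f\ge e^{-d/4}M$.

By log-concavity, contracting $\{f\ge e^{-s}M\}$ toward this point by the factor $d/(d+4s)$ maps it into $\mathcal D$. Its volume is therefore at most $(1+4s/d)^d|\mathcal D|\le8^de^{s/2}|\mathcal D|$. Consequently,

$$1=M\int_0^\infty e^{-s}\,\big|\{f\ge e^{-s}M\}\big|\,ds\le2\cdot8^dM|\mathcal D|.$$

Next, $\int_{\mathcal D}|\mathcal D\cap(2x-\mathcal D)|\,dx=2^{-d}|\mathcal D|^2$. So some $x_*\in\mathcal D$ satisfies $|\mathcal D\cap(2x_*-\mathcal D)|\ge2^{-d}|\mathcal D|$. This intersection lies in $x_*+\mathcal M(x_*)$. On the latter set, $f\ge e^{-d}f(x_*)^2/M\ge e^{-2d}M$. Thus

$$|\mathcal M(x_*)|\ \inf_{x_*+\mathcal M(x_*)}f\ \ge e^{-Cd}.\tag{6}$$

Let $w=\sup\{\langle v,u\rangle:u\in\mathcal M(x_*)\}$ and $\sigma^2=v^T\mathbf I(\eta)v$. The variable $\langle v,T\rangle$ is log-concave with variance $\sigma^2$, so its density is at most $1/\sigma$ [18]. By (6), it lies in an interval of length $2w$ with probability at least $e^{-Cd}$. Hence $w\ge e^{-Cd}\sigma$.

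**Step 4: An informative cell.** Choose $u$ with $\|u\|_{x_*}=1/16$ and $\langle v,u\rangle=w/16$. One of the two points $y=x_*\pm u$ satisfies $|\langle v,y-m(\eta)\rangle|\ge w/16$. Let $\mathcal C_j$ be the cell containing it.

By (4), the norms at $x_*$ and $x_j$ agree within a factor of $16$. In the norm $\|\cdot\|_{x_*}$, the cell therefore has diameter at most $544r<1/32$. It follows that:

- the cell lies in $x_*+\mathcal M(x_*)$;
- its volume is at least $(r/16)^d|\mathcal M(x_*)|$;
- on the cell, $\langle v,t-m(\eta)\rangle$ has constant sign and modulus at least $w/32$.

By (6), the corresponding term of (5) is at least $e^{-Cd}\sigma^2$. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 2

Throughout this appendix, $K=2^b$ and $\Lambda=(p-1)/(20\sqrt N)$.

### C.1. Reduction to a Group

Let $\mathbb U$ be the group of $p\times p$ lower triangular matrices with unit diagonal. We restrict the model to $\Sigma=LL^T$ with $L\in\mathbb U$. The parameters $\vartheta=(\mu,L)$ form a group $\mathbb G$ under the product

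$$(\mu,L)(z,G)=(\mu+Lz,\ LG).$$

This is the group of unit lower triangular matrices indexed by $0,\dots,p$, with $\mu$ in column $0$. Lebesgue measure on the entries is invariant under left and right multiplication.

Let $\bar x$ be the sample mean and $S=\sum_l(x_l-\bar x)(x_l-\bar x)^T$. Bartlett's decomposition [19] gives

$$\bar x=\mu+Lz/\sqrt N,\qquad S=(LG)\,\Delta\,(LG)^T.$$

Here $\Delta$ is diagonal, with independent entries $\Delta_i\sim\chi^2_{N-i}$. Given $\Delta$, the matrix $G\in\mathbb U$ has independent entries $G_{ji}\sim\mathcal N(0,1/\Delta_i)$ for $j>i$. The vector $z\sim\mathcal N(0,\mathrm{Id})$ is independent of $(G,\Delta)$.

The sufficient statistic is thus equivalent to $(\vartheta\gamma,\Delta)$, where $\gamma=(z/\sqrt N,G)$. Define

$$(\mathcal T_\Delta f)(\vartheta)=\mathbb E[f(\vartheta\gamma)\mid\Delta].$$

We bound the information about the single coordinate $t=\sqrt N\mu_p$, and we write $\partial=\partial/\partial t$. Since $Le_p=e_p$, the score for $t$ is $z_p$. The uncensored information about $t$ is therefore $1$.

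### C.2. A Derivative Estimate

**Lemma 1.** *Let $a\ge1$, $\sigma>0$ and $x=\min\{1,\sigma\sqrt a\}$. If $\psi$ is the convolution of $\varphi\in L^2(\mathbb R)$ with $\mathcal N(0,\sigma^2)$, then*

$$\int(1+s^2)^{-a}|\psi(s)|^2\,ds\le e^{-x/3}\|\varphi\|_2^2.$$

*Proof.* We may take $\varphi$ to be real. Since Gaussian convolutions form a contraction semigroup, we may also assume that $\sigma\sqrt a=x$. Plancherel's theorem and $(1+y)e^{-y}\le1$ give

$$\|\psi\|_2^2+\sigma^2\|\psi'\|_2^2\le\|\varphi\|_2^2.$$

Let $\zeta(s)=\sqrt a\,s/\sqrt{1+as^2}$. Then

$$(1+s^2)^{-a}\le1-\zeta^2,\qquad \zeta'=\sqrt a(1-\zeta^2)^{3/2}\ge\sqrt a\big(1-\tfrac32\zeta^2\big).$$

Put $\mathcal E=\int(\sigma^2\psi'^2+\zeta^2\psi^2)$. Integration by parts yields

$$\mathcal E\ge-\sigma\int\zeta\,(\psi^2)'=\sigma\int\zeta'\psi^2\ge x\big(\|\psi\|_2^2-\tfrac32\mathcal E\big).$$

Hence $\mathcal E\ge\frac25x\|\psi\|_2^2$, and

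$$\|\varphi\|_2^2\ge\int(1-\zeta^2)\psi^2+\mathcal E\ge\big(1+\tfrac25x\big)\int(1+s^2)^{-a}\psi^2.$$

Finally, $1+\frac25x\ge e^{x/3}$ on $[0,1]$. ∎

**Lemma 2.** *For every integer $a\in[1:N]$, the operator norm on $L^2(\mathbb G)$ satisfies*

$$\mathbb E\,\|\partial^a\mathcal T_\Delta\|\le(a/e)^{a/2}e^{-\Lambda\sqrt a}.$$

The first factor is the usual bound for Gaussian smoothing. The second comes from the fluctuations of the sample covariance.

*Proof.* Fix $\Delta$ and take the Fourier transform in $\mu$. At frequency $\omega$, the operator $\partial^a\mathcal T_\Delta$ acts on $\varphi\in L^2(\mathbb U)$ by

$$\varphi\longmapsto\big(\mathrm i\omega_p/\sqrt N\big)^a\,e^{-|w|^2/(2N)}\ \mathbb E[\varphi(LG)\mid\Delta],\qquad w=L^T\omega.\tag{7}$$

It suffices to bound (7) uniformly over $\omega$ with $\omega_p\ne0$. Note that $w_p=\omega_p$. For $i\in[1:p-1]$, define the following functions of $L$:

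$$r_i=|(w_{i+1},\dots,w_p)|,\qquad M_i=(1+w_i^2/r_i^2)^{-a/2}.$$

The product of the $M_i$ telescopes to $(|\omega_p|/|w|)^a$. Since $\sup_{y\ge0}y^ae^{-y^2/2}=(a/e)^{a/2}$, the multiplier in (7) has modulus at most $(a/e)^{a/2}\prod_iM_i$.

Let $g_i$ be the part of column $i$ of $G$ below the diagonal, and let $G_i=\mathrm{Id}+g_ie_i^T$. Then $G=G_1G_2\cdots G_{p-1}$, and the factors are independent given $\Delta$. The expectation in (7) is therefore $P_1\cdots P_{p-1}\varphi$, where $(P_i\varphi)(L)=\mathbb E[\varphi(LG_i)\mid\Delta]$.

Replacing $L$ by $LG_i$ adds $\langle g_i,w\rangle$ to $w_i$ and leaves the other coordinates of $w$ unchanged. Since $M_j$ depends only on $w_j,\dots,w_p$, multiplication by $M_j$ commutes with $P_i$ whenever $i<j$. Hence

$$\Big(\prod_iM_i\Big)P_1\cdots P_{p-1}=(M_1P_1)(M_2P_2)\cdots(M_{p-1}P_{p-1}).\tag{8}$$

To bound one factor, write $L=L_0(\mathrm{Id}+ge_i^T)$, where column $i$ of $L_0$ is $e_i$ and $g\in\operatorname{span}(e_{i+1},\dots,e_p)$. This change of variables has Jacobian one.

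For fixed $L_0$, the operator $P_i$ is convolution in $g$ with $\mathcal N(0,\mathrm{Id}/\Delta_i)$. The quantity $r_i$ does not depend on $g$, and $w_i/r_i$ is a constant plus the component of $g$ along a fixed unit vector. Apply Lemma 1 along that vector. Convolution in the orthogonal directions is a contraction, so

$$\|M_iP_i\|\le\exp\big(-\tfrac16\min\{1,\sqrt{a/\Delta_i}\}\big).$$

These bounds do not depend on $\omega$, and they are independent across $i$. By Markov's inequality, $\Delta_i\le2N$ with probability at least $1/2$. With $y=\sqrt{a/(2N)}\le1$, each bound therefore has expectation at most

$$\tfrac12(1+e^{-y/6})\le1-y/14\le\exp\big(-\tfrac1{20}\sqrt{a/N}\big).$$

Multiplying the $p-1$ factors in (8) proves the lemma. ∎

### C.3. The Average Information of a Quantizer

For a fixed quantizer, let $j(\vartheta)=\mathbb E[(\mathbb E[z_p\mid B])^2]$ be its Fisher information about $t$.

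**Lemma 3.** *There is a box $F\subset\mathbb G$, depending only on $(p,N,b)$, such that every $b$-bit quantizer satisfies*

$$\frac1{|F|}\int_Fj(\vartheta)\,d\vartheta\le\delta:=CN^2e^{-c\Psi}.$$

*Proof.* Since $p\ge2$, we have $\min\{\Lambda,\Lambda^2/b\}\ge c\Psi$. If $b>\Lambda\sqrt N$, then $\Lambda^2/b<1$, and the claim follows from $j\le1$. Assume therefore that $b\le\Lambda\sqrt N$, and set

$$a=\big\lceil\max\{2,\ b^2/\Lambda^2\}\big\rceil\le N.$$

*Step 1: The box.* Let $F=F_R=\{\vartheta:|\vartheta_{li}|\le R^{l-i},\ 0\le i<l\le p\}$. The dilation $\vartheta_{li}\mapsto R^{i-l}\vartheta_{li}$ is a group automorphism. It maps $F_R$ to $F_1$, and the image of any fixed $\gamma$ tends to the identity as $R\to\infty$. Hence $|F\gamma^{-1}\triangle F|/|F|\to0$. By dominated convergence, every polynomial $P$ satisfies

$$\mathbb E\big[|P(z_p)|\,|F\gamma^{-1}\triangle F|\big]=o(|F|).\tag{9}$$

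All $o(\cdot)$ terms below come from (9), so they are uniform over quantizers.

*Step 2: High derivatives.* Let $Q_y(\vartheta\gamma,\Delta)$ be the conditional probability of the output $y\in[1:K]$. Define

$$q_y(\vartheta)=\mathbb E\big[Q_y(\vartheta\gamma,\Delta)\mathbf 1_F(\vartheta\gamma)\big].$$

By invariance of Lebesgue measure, $\sum_y\|q_y\|_1=|F|$. Applying $\partial^l$ inserts the Hermite polynomial $\mathrm{He}_l(z_p)$ into the expectation, so all these derivatives are integrable.

For each $\Delta$, the Cauchy–Schwarz inequality gives $\sum_y\|Q_y(\cdot,\Delta)\mathbf 1_F\|_2\le\sqrt{K|F|}$. On $F$, we bound the $L^1$ norm of $\partial^aq_y$ by $|F|^{1/2}$ times its $L^2$ norm and apply Lemma 2. Outside $F$, we apply (9). This gives

$$\sum_y\|\partial^aq_y\|_1\le|F|\Big(\sqrt K\,(a/e)^{a/2}e^{-\Lambda\sqrt a}+o(1)\Big).$$

*Step 3: Second derivatives.* The Landau–Kolmogorov inequality holds in $L^1(\mathbb R)$ with constant at most $\pi/2$ [20]. That is, for $a\ge2$,

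$$\|q''\|_1\le\tfrac\pi2\,\|q\|_1^{1-2/a}\|q^{(a)}\|_1^{2/a}.$$

Apply it on each line parallel to the $t$-axis. Then use Hölder's inequality over the lines and over $y$. Since $\pi/(2e)<1$, for large $R$ we obtain

$$\sum_y\|\partial^2q_y\|_1\le|F|\,aK^{1/a}e^{-2\Lambda/\sqrt a}\le|F|\,Ne^{-\Lambda/\sqrt a}.\tag{10}$$

The last step uses $b\le\Lambda\sqrt a$.

*Step 4: Fisher information.* Split $z_p$ according to whether $\vartheta\gamma\in F$. Since $\Pr(B=y)\ge q_y$,

$$j\le2\sum_y\frac{(\partial q_y)^2}{q_y}+2\,\mathbb E\big[z_p^2\mathbf 1\{\vartheta\gamma\notin F\}\big],$$

with the convention $0/0=0$. By (9), the last term has average $o(1)$ over $F$.

Let $\epsilon=e^{-2p}/K$. By the Cauchy–Schwarz inequality, $(\partial q_y)^2/q_y\le\mathbb E[z_p^2Q_y\mathbf 1_F]$. Since $\mathbb E z_p^4=3$, the outputs with $q_y\le\epsilon$ contribute at most $\sqrt{3K\epsilon}$ in total. Hence

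$$\sum_y\frac{(\partial q_y)^2}{q_y}\le2\sum_y\frac{(\partial q_y)^2}{q_y+\epsilon}+\sqrt3\,e^{-p}.$$

On almost every line, $\partial q_y$ vanishes at infinity, and $0\le q_y\le1$. Integration by parts gives

$$\int\frac{(\partial q_y)^2}{q_y+\epsilon}=-\int\partial^2q_y\,\log(1+q_y/\epsilon)\le(b+2p+1)\|\partial^2q_y\|_1.$$

Combining these bounds with (10), for large $R$ we have

$$\frac1{|F|}\int_Fj\le4(b+2p+1)Ne^{-\Lambda/\sqrt a}+4e^{-p}.$$

Here $b\le p\le N$ and $\Psi\le p$. Also, $\Lambda/\sqrt a\ge\min\{\Lambda,\Lambda^2/b\}/\sqrt2$. The lemma follows. ∎

### C.4. Completion of the Proof

Average Lemma 3 over the seed. Every design then has a parameter at which its information about $t$ is at most $\delta$. The uncensored information is $1$, and the price does not depend on the parametrization. Hence $\rho_b\ge1/\delta$.

For part 2, place a product prior on $F$. All coordinates other than $\mu_p$ are uniform, and $\mu_p$ has density $R^{-p}\cos^2(\pi\mu_p/(2R^p))$ on $[-R^p,R^p]$. This prior has density at most $2/|F|$. Its Fisher information $I_0$ about $t$ is finite and does not depend on $n$.

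Reveal $L,\mu_1,\dots,\mu_{p-1}$ and all seeds to the estimator, and define

$$\hat t=\sqrt N\Big(\hat\mu_p+\sum_{i<p}(L^{-1})_{pi}(\hat\mu_i-\mu_i)\Big).$$

Then $(\hat t-t)^2\le N|L^{-1}(\hat\mu-\mu)|^2$. Given the parameter and the seeds, the messages are independent, so their Fisher informations add.

The van Trees inequality [21] bounds the Bayes risk below by the reciprocal of the sum of the prior information and the prior-averaged data information. Apply it conditionally on the revealed quantities. Jensen's inequality and Lemma 3 then give

$$\mathbb E(\hat t-t)^2\ge\frac1{2n\delta+I_0}.$$

Multiplying by $n$ and letting $n\to\infty$ proves part 2. ∎

## Appendix D. Proof of the Upper Bound in Theorem 2

The sensor uses $N-1$ samples to select a frequency. It then sends a dithered measurement of the last sample at that frequency. Fix $\lambda\in(0,1]$, to be chosen at the end, and let $K=2^b$.

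### D.1. The Distribution of the Frequency

Let $S$ be the centered scatter matrix of $x_1,\dots,x_{N-1}$, and let $\Sigma=LL^T$ be the Cholesky factorization. By Bartlett's decomposition, the Cholesky factor of $S$ is $LG$. Here $G$ is lower triangular with independent entries, $G_{ji}\sim\mathcal N(0,1)$ for $j>i$, and $G_{ii}^2\sim\chi^2_{\nu_i}$, where $\nu_i=N-1-i\ge N/2+1$. Set

$$\tilde G=G\operatorname{diag}(\nu_i^{-1/2}),\qquad D=N^{-1}\operatorname{diag}(e^{-\lambda i}).$$

The sensor knows $L\tilde G$. For $z\sim\mathcal N(0,\mathrm{Id})$, let $\pi_S$ be the density of $(L\tilde G)^{-T}Dz$ given $S$. For the analysis only, let $\pi_0$ be the density of $L^{-T}Dz$.

An $l\times l$ standard Wishart matrix with $\nu$ degrees of freedom has expected inverse $\mathrm{Id}/(\nu-l-1)$ [19]. The off-diagonal part of row $j$ of $G^{-1}$ is $-G_{jj}^{-1}(G_{j1},\dots,G_{j,j-1})G_{<j}^{-1}$, where $G_{<j}$ is the leading block of size $j-1$. These facts give

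$$\mathbb E(\tilde G^{-1})_{jj}^2=\frac{\nu_j}{\nu_j-2}\le1+\frac CN,\qquad\mathbb E(\tilde G^{-1})_{ji}^2=\frac{\nu_j}{(\nu_j-2)(\nu_j-1)}\le\frac CN\quad(i<j).\tag{11}$$

Let $A=D^{-1}\tilde G^TD$, so that $(A^{-1})_{ij}=e^{-\lambda(j-i)}(\tilde G^{-1})_{ji}$ for $i\le j$. Jensen's inequality gives $\mathbb E\log\det A\le0$. Summing the geometric series with (11), we obtain

$$\mathbb E\,\mathrm{KL}(\pi_S\,\|\,\pi_0)=\mathbb E\Big[\tfrac12\big(\|A^{-1}\|_F^2-p\big)+\log\det A\Big]\le\frac{Cp}{N\lambda}.\tag{12}$$

### D.2. The Design

The seed contains a unit-rate Poisson process $(\omega_j,t_j)$ on $\mathbb R^p\times(0,\infty)$. Each point carries three independent uniform marks: a label $\ell_j\in[1:K/2]$ and two phases $U_j,U_j'\in[0,2\pi)$. The sensor selects

$$j^*=\arg\min_j\ t_j/\pi_S(\omega_j).$$

Given $S$, the Poisson mapping theorem shows that $\omega_{j^*}$ has density $\pi_S$ and that $t_{j^*}/\pi_S(\omega_{j^*})$ is standard exponential [14]. The sensor sends the label $\ell_{j^*}$ and a random sign with conditional mean

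$$\tfrac12\cos(\langle\omega_{j^*},x_N\rangle+U_{j^*})+\tfrac12\cos U'_{j^*}.$$

This uses $b$ bits.

### D.3. Its Fisher Information

A dot denotes the derivative in a fixed direction $(\dot\mu,\dot\Sigma)=(Lu,L\Xi L^T)$, where $\Xi$ is symmetric and $|u|^2+\|\Xi\|_F^2/2=1$. The uncensored information in this direction is $N$. For $\chi(\omega)=\mathbb E\,e^{\mathrm i\langle\omega,x_N\rangle}$ and $w=L^T\omega$, we have

$$|\dot\chi(\omega)|^2=e^{-|w|^2}Y(w),\qquad Y(w)=\langle u,w\rangle^2+\tfrac14(w^T\Xi w)^2.\tag{13}$$

Fix the seed, and let $\alpha_j=\Pr(j^*=j)$. These probabilities do not depend on the marks. Label $\ell$ has probability $P_\ell=\sum_{j:\ell_j=\ell}\alpha_j$. Since $x_N$ is independent of $S$, the expectation of the sign times the indicator of this label is

$$m_\ell=\tfrac12\sum_{j:\ell_j=\ell}\operatorname{Re}\big(e^{\mathrm iU_j}\alpha_j\chi(\omega_j)+e^{\mathrm iU_j'}\alpha_j\big).$$

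By the Cauchy–Schwarz inequality, the information in the message is at least $\sum_\ell\dot m_\ell^2/P_\ell$. We may differentiate term by term, because each derivative is an expectation against the integrable score. Averaging over the phases and using $|\chi|\le1$ gives

$$\mathbb E\,\dot m_\ell^2=\tfrac18\sum_{j:\ell_j=\ell}\Big(|\dot\alpha_j\chi(\omega_j)+\alpha_j\dot\chi(\omega_j)|^2+\dot\alpha_j^2\Big)\ge\tfrac1{16}\sum_{j:\ell_j=\ell}\alpha_j^2|\dot\chi(\omega_j)|^2.$$

The average of $P_{\ell_j}$ over the labels is at most $\alpha_j+2/K$. By Jensen's inequality, the information of the design is therefore at least

$$\frac1{16}\,\mathbb E\sum_j\frac{\alpha_j^2|\dot\chi(\omega_j)|^2}{\alpha_j+2/K}=\frac1{16}\,\mathbb E\Big[|\dot\chi(\omega_{j^*})|^2\,\frac{\alpha_{j^*}}{\alpha_{j^*}+2/K}\Big].\tag{14}$$

We bound the two factors on the right separately. Let $\epsilon=10^{-4}$.

*The selection probability.* Let $\imath=\log(\pi_S/\pi_0)(\omega_{j^*})$. Since $\mathbb E e^{-\imath}=1$, the negative part of $\imath$ has mean at most one. By (12), its positive part has mean at most $\beta=1+Cp/(N\lambda)$. Put $R=e^{\beta/\epsilon}/\epsilon$.

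By Markov's inequality, the selected point lies in the region $\{(\omega,t):t\le R\pi_0(\omega)\}$ with probability at least $1-2\epsilon$. This region contains $R$ Poisson points on average. The probability of selecting one of them with $\alpha_j<\epsilon/R$ is therefore at most $\epsilon$. Hence, for an absolute constant $C_1$, with probability at least $1-3\epsilon$,

$$\frac{\alpha_{j^*}}{\alpha_{j^*}+2/K}\ge c\min\big\{1,\ 2^be^{-C_1p/(N\lambda)}\big\}.\tag{15}$$

*The sensitivity.* Given $S$, the vector $w=L^T\omega_{j^*}$ is a centered Gaussian with covariance $\Gamma=\tilde G^{-T}D^2\tilde G^{-1}$. By (11), $\mathbb E|w|^2\le C$. Thus $|w|^2\le C/\epsilon$ with probability at least $1-\epsilon$.

Also, $\mathbb E\|\tilde G\|_F^2\le2p\le N$. So, with probability at least $1-\epsilon$,

$$\Gamma\succeq s^2\,\mathrm{Id},\qquad s^2=\epsilon N^{-3}e^{-2\lambda p}.$$

On this event,

$$\mathbb E[Y\mid S]\ge u^T\Gamma u+\tfrac12\|\Gamma^{1/2}\Xi\Gamma^{1/2}\|_F^2\ge s^4.$$

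Every polynomial $P$ of degree at most two in a Gaussian vector satisfies $\|P\|_4\le3\|P\|_2$ [22]. Hence $\mathbb E[Y^2\mid S]\le81(\mathbb E[Y\mid S])^2$. On the same event, the Paley–Zygmund inequality gives $\Pr(Y\ge s^4/2\mid S)\ge1/324$. By (13), with probability at least $(1-\epsilon)/324-\epsilon$,

$$|\dot\chi(\omega_{j^*})|^2\ge cN^{-6}e^{-4\lambda p}.\tag{16}$$

The events (15) and (16) hold together with probability at least $1/500$. Substitute them into (14) and compare with the uncensored information $N$. Since the parameter and the direction were arbitrary,

$$\rho_b\le CN^7e^{4\lambda p}\max\big\{1,\ 2^{-b}e^{C_1p/(N\lambda)}\big\}.$$

Finally, choose

$$\lambda=\min\Big\{\frac1{\sqrt N},\ \frac{C_1p}{Nb\log2}\Big\}.$$

Then $\lambda p\le C\Psi$. If the second term attains this minimum, the maximum in the bound on $\rho_b$ equals one. Otherwise, $p/(N\lambda)=\lambda p\le C\Psi$. In both cases, $\rho_b\le CN^7e^{C\Psi}$. ∎
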